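# Obtaining Domain Invariant Explanations by Matching Jacobian Minors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network whose features are domain invariant can still reveal the domain of an input through its explanation. We ask when this can be repaired by an arbitrarily small change of the features, and we answer the question for gradient explanations. For domains with densities, a repair with bounded Lipschitz constant exists if and only if every minor of the Jacobian has the same conditional mean in both domains, given features and label. For a 1-Lipschitz map from $n$ inputs to $d\le n$ features, a Lipschitz constant of $6nd$ then always suffices, while $nd/2$ may not. If the condition fails, the least Wasserstein distance between domains attainable with Lipschitz constant $L$ is $\Theta(L^{-r})$, where $r$ is the lowest order of a mismatched minor. The main tool is an explicit way of oscillating a Jacobian so that the resulting distribution is an affine function of its minors.

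## 1. Introduction

When data comes from several sources, one often wants a representation from which the source cannot be recovered. Andéol et al. [1] measure this by the Wasserstein distance between the joint feature–label distributions of two domains, and they name privacy as one motivation. On inspecting a network trained in this way, they found that its *response maps*, the weights of its local linear explanations, remained domain specific. Releasing an explanation may therefore disclose what the representation was trained to hide.

Is this an accident of training, or is it forced? More precisely, *which invariant representations can be perturbed, by an arbitrarily small amount, so that their response maps become invariant as well?*

We take the response map to be the input gradient, which is the case $\gamma=0$ of the propagation rule in [1]. The response maps of all features form the Jacobian. Together with the features, it determines the response map of every differentiable classifier built on them.

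Small, fast oscillations change the Jacobian a great deal while barely changing the features. It is classical that they cannot change local averages of its minors. We prove that they can erase everything else. Our contributions are:

1. Upper and lower bounds on the distance that survives perturbation, with the same dependence on the Lipschitz budget (Theorem 1).
2. The optimal order $nd$ of the budget needed for complete erasure (Theorems 1 and 2).
3. An exact formula for the large-budget limit under the Euclidean cost of [1] (Theorem 3).

We also give a task with an exactly invariant, error-free predictor on which every Lipschitz predictor that beats a constant has domain-revealing explanations.

## 2. Related work

### 2.1. Invariance and Privacy of Explanations

Sensitive attributes can be inferred from explanations in practice [9]; see [14] for a survey of such attacks. Mougan et al. [12] propose independence between Shapley explanations and a protected attribute as a fairness criterion, and show that it is strictly stronger than independence of predictions. These works detect dependence in a given model. We determine how much of it remains in all nearby models.

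### 2.2. Manipulation of Explanations

Fine-tuning can alter explanations at little cost in accuracy [7, 10]. The closest theoretical result we know is due to Anders et al. [2]. For data on an $m$-dimensional submanifold of $\mathbb R^n$, they change the normal derivatives of a model so as to match a normalized target explanation with mean squared error $m/n$. The model stays exactly the same on the data. Hence tangential derivatives are untouched, and nothing is gained when $m=n$.

We allow an arbitrarily small change on the data. This lets us act on all derivatives, without a manifold assumption, and find exactly what cannot be hidden when $m=n$.

### 2.3. Oscillating Gradients

Laminates and their realization by piecewise affine maps are standard in the calculus of variations [6, 13]. So is the fact that the weakly continuous functions of a Jacobian are the affine combinations of its minors [4, 5, 6].

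That classification does not settle our question. Oscillations also obey Jensen inequalities for all quasiconvex functions [11], and these do not all follow from the minors [6]. Such inequalities could keep two domains apart, and Theorem 2 shows that matching minors is indeed insufficient at small budgets.

Laminates with prescribed weights on cubes of $2\times2$ matrices are constructed in [15]. For one feature, Lemma 1 below reduces to unbiased randomized rounding, of the kind used in local privacy [8]. To our knowledge, its matrix form is new.

## 3. Explanation Invariance and Optimal Transport

Let $\mathcal X=[-1,1]^n$, and let the label space $\mathcal Y$ be a compact subset of a Euclidean space. The domains $\mathcal P,\mathcal Q$ are distributions of $(X,Y)$ on $\mathcal X\times\mathcal Y$ with atomless input marginals. They *have densities* if these marginals are absolutely continuous.

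A *feature map* is a Lipschitz map $\Psi:\mathbb R^n\to\mathbb R^d$ that is differentiable at almost every input of both domains. With densities, every Lipschitz map qualifies. We write $U_\Psi=(\Psi(X),Y)$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

Fix a resolution $\tau\in(0,1]$ and the costs
$$c(u,u')=\min\{1,|u-u'|/\tau\},\qquad \omega(B,B')=\min\{1,\|B-B'\|/\tau\}.$$
None of our constants depends on $\tau$.

**Definition 1.** Let $\mathcal E(\Psi)$ be the 1-Wasserstein distance, with cost $c+\omega$, between the laws of $(U_\Psi,D\Psi(X))$ under $\mathcal P$ and $\mathcal Q$. The *leakage* of a feature map $\Phi$ at budget $L$ is
$$\Lambda_L(\Phi)=\inf\ \liminf_{k\to\infty}\mathcal E(\Psi_k),$$
where the infimum is over sequences of $L$-Lipschitz feature maps converging to $\Phi$ uniformly on $\mathcal X$.

For row and column sets $I,J$ of equal size $r\ge1$, we call $\det A_{IJ}$ a minor of order $r$.

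**Definition 2.** Let $\Delta_0(\Phi)$ be the joint Wasserstein distance, with cost $c$, between the two laws of $U_\Phi$. For each minor, let
$$\Delta_{IJ}(\Phi)=\sup_h\ (\mathbb E_{\mathcal P}-\mathbb E_{\mathcal Q})\big[h(U_\Phi)\det D\Phi(X)_{IJ}\big],$$
where $|h|\le1$ and $h$ is 1-Lipschitz for $c$. We call $\Phi$ *minor-matched* if $\Delta_0$ and all $\Delta_{IJ}$ vanish.

Equivalently, $U_\Phi$ has the same law in both domains, and each minor has the same conditional mean given $U_\Phi$.

## 4. Relating the Leakage to Jacobian Minors

We proceed in two steps. We first design a randomization of a single matrix, and then implement it with a deterministic network. All proofs are in Supplementary Note A.

### 4.1. Erasing Everything but the Minors

Jacobians on adjacent linear pieces of a continuous map differ by a matrix of rank at most one. This restricts the randomizations we may use. A *splitting* replaces a part $w\delta_B$ of a measure by $w(t\delta_{B'}+(1-t)\delta_{B''})$, where
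$$0<t<1,\qquad B=tB'+(1-t)B'',\qquad \operatorname{rank}(B'-B'')\le1 .$$
A *laminate with barycenter $A$* is a measure obtained from $\delta_A$ by finitely many splittings.

**Lemma 1.** *Let $L\ge6nd$. There are a probability measure $\nu_0$ and signed measures $\sigma_{IJ}$, supported on a finite subset of $\{\|B\|_F<L\}$, such that for every $A\in[-1,1]^{d\times n}$,*
$$\nu_A=\nu_0+\sum_{I,J}\det A_{IJ}\;\sigma_{IJ}\tag{1}$$
*is a laminate with barycenter $A$. For minors of order $r$, we have $\sum_B|\sigma_{IJ}(B)|\le r!\,(3/L)^r$.*

Thus two random matrices whose minors have equal means become *identically distributed* after randomization. Bounded independent additive noise cannot achieve this, since convolution with it is injective on compactly supported measures.

The proof rounds the rows to sparse vectors, which gives a law that is polynomial in $A$. Most of the time the result is the zero matrix. We spend this spare probability on two-row splittings that cancel all but the antisymmetric part of the polynomial.

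### 4.2. From Laminates to Networks

**Lemma 2.** *For $A\in[-1,1]^{d\times n}$, let $\nu_A$ be a laminate with barycenter $A$, supported in $\{\|B\|<L\}$ and weakly continuous in $A$. Let $\Phi$ be a 1-Lipschitz feature map. There are $L$-Lipschitz ReLU feature maps $\Psi_k\to\Phi$, uniformly on $\mathcal X$, such that in both domains*
$$(U_{\Psi_k},D\Psi_k(X))\to(U_\Phi,B)\quad\text{in law},\qquad\text{where } B\mid(X,Y)\sim\nu_{D\Phi(X)} .$$

This is the classical sawtooth construction, with random phases added to handle singular data. Combining the two lemmas with weak continuity of minors gives the main result.

**Theorem 1.** *Let $\Phi$ be a feature map.*

*(i) If $\Phi$ is 1-Lipschitz and $L\ge6nd$, then*
$$\Lambda_L(\Phi)\le\Delta_0(\Phi)+\sum_{r\ge1}r!\Big(\frac3L\Big)^r\sum_{|I|=|J|=r}\Delta_{IJ}(\Phi),$$
*and ReLU networks achieve this bound in the limit.*

*(ii) If the domains have densities and $L\ge1$, then for every minor of order $r$,*
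$$\Lambda_L(\Phi)\ge\max\Big\{\Delta_0(\Phi),\ \frac{\Delta_{IJ}(\Phi)}{2rL^r}\Big\}.$$

For an invariant 1-Lipschitz $\Phi$ and domains with densities, there are therefore only two possibilities. If $\Phi$ is minor-matched, its leakage is zero for all $L\ge6nd$. Otherwise its leakage is positive at every budget and is $\Theta(L^{-r})$ as $L\to\infty$, where $r$ is the lowest order of a mismatched minor.

**Remark 1.** The measures (1) do not depend on the domains, and the proof of Lemma 2 applies to any finite number of domains. One sequence of networks thus gives (i) for all pairs of them at once.

## 5. Consequences for Domain Invariant Networks

Theorem 1 also identifies the accuracy that is compatible with invariant explanations. Let $\ell$ be a continuous function on $\mathbb R^d\times\mathcal Y$, such as a loss composed with a classifier, and put $\mathcal R(\Psi)=(\mathbb E_{\mathcal P}+\mathbb E_{\mathcal Q})\,\ell(U_\Psi)$.

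**Corollary 1.** *Suppose the domains have densities, and let $R\in\mathbb R$. The following are equivalent:*

- *There are uniformly Lipschitz feature maps $\Psi_k$, uniformly bounded on $\mathcal X$, with $\mathcal E(\Psi_k)\to0$ and $\mathcal R(\Psi_k)\to R$.*
- *Some minor-matched feature map has risk $R$.*

In principle, then, it suffices to train against critics that are affine in the minors. The remaining dependence can be removed afterwards.

### 5.1. The Necessary Lipschitz Budget

The budget $6nd$ is optimal up to a factor of 12, even for perturbations tailored to the two domains.

**Theorem 2.** *Let $d\le n$ and $nd\ge2$. There are two domains with densities and finitely many labels, and a minor-matched 1-Lipschitz $\Phi$, such that $\Lambda_L(\Phi)>0$ for $1\le L\le nd/2$.*

The proof uses noisy labels to encode the linear relations among vectors of minors. Zero leakage would force a family like (1), which a trace computation rules out.

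### 5.2. The Euclidean Cost

Let $\Lambda^{\rm euc}_L$ be the leakage for the untruncated cost $(|u-u'|^2+\|B-B'\|_F^2)^{1/2}$. Let $W(\Phi)$ be the Euclidean Wasserstein distance between the two laws of $U_\Phi$, which is the quantity studied in [1].

**Theorem 3.** *If the domains have densities and $\Phi$ is 1-Lipschitz, then*
$$\lim_{L\to\infty}\Lambda_L^{\rm euc}(\Phi)=\sqrt{W(\Phi)^2+\|\mathbb E_{\mathcal P}D\Phi-\mathbb E_{\mathcal Q}D\Phi\|_F^2}.$$

At a fixed budget, $\Lambda_L^{\rm euc}$ and $\Lambda_L$ vanish together, because the two costs are equivalent on bounded sets.

## 6. Examples

### 6.1. Rotations and Reflections

Let $n=d=2$ and $\Phi(x)=(\max_i|x_i|,\min_i|x_i|)$. Draw $\zeta$ uniformly from $\{0<z_2<z_1<1\}$, and let $Y$ be a function of $\zeta$. Put $X=\epsilon O\zeta$, with an independent uniform sign $\epsilon$ and a symmetry $O$ of the square. Then $\Phi(X)=\zeta$ and $D\Phi(X)=\epsilon O^{-1}$. Take $O$ to be the identity in $\mathcal P$.

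- If $O$ is a quarter turn in $\mathcal Q$, then $\Phi$ is minor-matched, and $\Lambda_L=0$ for $L\ge24$.
- If $O$ is a reflection in $\mathcal Q$, only the determinant is mismatched, and $\frac12L^{-2}\le\Lambda_L\le36L^{-2}$ for $L\ge24$.

In both cases the unperturbed Jacobian identifies the domain with certainty.

### 6.2. Every Exponent Occurs

Let $1\le r\le\min(n,d)$ and $\Phi(x)=(|x_1|,\dots,|x_r|,0,\dots,0)$, with $Y$ a function of $\Phi(X)$. Let $X$ be uniform on $\{x_1\cdots x_r>0\}$ in $\mathcal P$ and on $\{x_1\cdots x_r<0\}$ in $\mathcal Q$.

The signs of $X_1,\dots,X_r$ are independent of $U_\Phi$, and any $r-1$ of them are independent and uniform. So exactly one minor is mismatched. It has order $r$, and $\Lambda_L=\Theta(L^{-r})$.

### 6.3. A Task on Which Every Useful Predictor Leaks

Consider contrast inversion. Let $X$ be uniform on $\{x_1>0\}$ in $\mathcal P$ and on $\{x_1<0\}$ in $\mathcal Q$, with $Y=|X_1|$. The predictor $|x_1|$ is error-free and invariant.

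Let $\Psi$ be any real-valued $L$-Lipschitz predictor, $L\ge1$, with mean absolute errors $\eta_{\mathcal P},\eta_{\mathcal Q}$. For $h(y)=\min(y,1-y)$, integration by parts gives
$$\mathbb E_{\mathcal P}[h(Y)\partial_1\Psi]=-\mathbb E_{\mathcal P}[h'(Y)\Psi]\ge\tfrac14-\eta_{\mathcal P},\qquad \mathbb E_{\mathcal Q}[h(Y)\partial_1\Psi]=\mathbb E_{\mathcal Q}[h'(Y)\Psi]\le\eta_{\mathcal Q}-\tfrac14 .$$
By Theorem 1(ii),
$$\mathcal E(\Psi)\ge\Lambda_L(\Psi)\ge\frac{1/2-\eta_{\mathcal P}-\eta_{\mathcal Q}}{2L}.$$
The threshold is exact, since the constant predictor $1/2$ has $\eta_{\mathcal P}=\eta_{\mathcal Q}=1/4$ and $\mathcal E=0$.

## 7. Conclusion

For domains with densities, domain-specific gradient explanations are forced exactly when a Jacobian minor has a domain-dependent conditional mean. Any other dependence can be removed at a Lipschitz cost of order $nd$, and this order is optimal for $d\le n$.

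The results have limits. Zero leakage is an infimum, and we do not bound the size of the networks that approach it. The observer sees one Jacobian per input; averaging Jacobians over a fixed neighborhood would undo the oscillations. Explanations that depend on the parametrization, such as the rule with $\gamma>0$ in [1], are not covered. We also leave open whether deterministic labels permit a smaller budget.

## Supplementary Note A. Proofs of Main Results

Besides Kantorovich–Rubinstein duality and Kirszbraun's extension theorem, we use two published facts.

**(F1)** If $\Psi_k\to\Phi$ uniformly on $\mathcal X$ with bounded Lipschitz constants, then $\int_{\mathcal X}g\det(D\Psi_k)_{IJ}\to\int_{\mathcal X}g\det(D\Phi)_{IJ}$ for every minor and every $g\in L^1(\mathcal X)$ [4, 6, 13].

**(F2)** Every continuous piecewise affine map on $\mathbb R^n$ with finitely many pieces is a ReLU network [3].

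Three properties of laminates follow by induction from the definition:

- Adding a finitely valued, mean-zero random vector to one row is a sequence of splittings.
- Any part $w\delta_B$ of a laminate may be replaced by $w$ times a laminate with barycenter $B$.
- All intermediate matrices lie in the convex hull of the final support.

### Proof of Lemma 1

Put
$$\theta=\frac{4n}{3L},\qquad q=d\theta\le\frac29,\qquad s_m=\frac{3L}{4m},$$
so that $m\theta s_m=n$. Let $e_1,\dots,e_n$ be the standard basis and $[n]=\{1,\dots,n\}$.

**Step 1: sparse rounding.** Process the rows of $A$ in order. Suppose $m-1$ rows have been *activated* before row $i$. For each $p\in[n]$ and each sign, replace row $i$ by $\pm s_me_p$ with probability
$$\frac{m\theta}{2n}(1\pm A_{ip}),$$
and in that case call it activated. With the remaining probability $1-m\theta>0$, replace it by zero. The mean of the row is preserved, so the outcome $\tilde\nu_A$ is a laminate with barycenter $A$.

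The probability $\pi_T$ that the activated set is $T$ does not depend on $A$, and
$$\pi_T\le|T|!\,\theta^{|T|},\qquad\sum_{|T|=m}\pi_T\le q^m,\qquad\pi_\emptyset=(1-\theta)^d\ge\tfrac79.\tag{2}$$

For fixed $T$, write $s^i=s_m$ if $i$ is the $m$-th smallest element of $T$. All final matrices in this proof have, for some $T$, rows $\pm s^ie_p$ for $i\in T$ and zero rows elsewhere. They form a finite set, on which $\|B\|_F\le\frac{3L}4\cdot\frac{\pi}{\sqrt6}<L$.

On row $i\in T$, define the measures
$$\mu_{ip}=\tfrac12(\delta_{s^ie_p}+\delta_{-s^ie_p}),\qquad \xi_{ip}=\tfrac12(\delta_{s^ie_p}-\delta_{-s^ie_p}).$$
For $S\subseteq T$ and $b:[n]^S\to\mathbb R$, define a signed measure on matrices by
$$\Xi_{T,S}(b)=n^{-|T|}\sum_{p\in[n]^T}b(p|_S)\ \bigotimes_{i\in S}\xi_{ip_i}\otimes\bigotimes_{i\in T\setminus S}\mu_{ip_i}\otimes\bigotimes_{i\notin T}\delta_0 .$$
It is linear in $b$, and its total variation norm is at most $n^{-|S|}\sum_{p\in[n]^S}|b(p)|$.

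Given $T$, the activated rows are independent, with laws $\frac1n\sum_p(\mu_{ip}+A_{ip}\xi_{ip})$. Expanding their product gives
$$\tilde\nu_A=\sum_T\pi_T\sum_{S\subseteq T}\Xi_{T,S}(a_S),\qquad a_S(p)=\prod_{i\in S}A_{ip_i}.\tag{3}$$

**Step 2: the terms to cancel.** Fix a nonempty $S$, and for this step number its elements $1,\dots,r$. Let $t_{ij}$ swap arguments $i$ and $j$ of a function on $[n]^S$. Let $\mathrm{Alt}_j$ be the signed average over permutations of the first $j$ arguments, and $\mathrm{Alt}=\mathrm{Alt}_r$.

The standard coset factorization $\mathrm{Alt}_j=\frac1j(1-\sum_{i<j}t_{ij})\mathrm{Alt}_{j-1}$ gives
$$\mathrm{Alt}_j-\mathrm{Alt}_{j-1}=-\frac1j\sum_{i<j}(1+t_{ij})\mathrm{Alt}_{j-1}.$$
Summing over $j=2,\dots,r$, we obtain
$$\mathrm{Alt}\,a_S-a_S=\sum_{i<j}b_S^{ij},\qquad b_S^{ij}=-\tfrac1j(1+t_{ij})\,\mathrm{Alt}_{j-1}a_S.\tag{4}$$
Each $b^{ij}_S$ is symmetric in arguments $i,j$ and satisfies $|b_S^{ij}|\le2/j\le1$.

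Moreover, $(\mathrm{Alt}\,a_S)(p)=\frac1{r!}\det(A_{ip_j})_{i,j\in S}$. Therefore
$$\mathrm{Alt}\,a_S=\sum_{|J|=r}\det A_{SJ}\;g_{SJ},\tag{5}$$
where $g_{SJ}$ equals $\pm1/r!$ on the bijections $S\to J$ and zero elsewhere. The function $g_{SJ}$ does not depend on $A$, and $\sum_p|g_{SJ}(p)|=1$.

**Step 3: a two-row laminate.** Let $i<j$ belong to $S\subseteq T$, and let $b:[n]^S\to[-1,1]$ be symmetric in $i,j$. We claim that
$$\Gamma_{T,ij}+\tfrac12\,\Xi_{T,S}(b)\tag{6}$$
is a laminate with barycenter $0$, for a measure $\Gamma_{T,ij}$ that does not depend on $b$.

Draw $p\in[n]^T$ uniformly, and then a sign $\chi$ with conditional mean $b(p|_S)$. Independently, draw uniform signs $\beta$, $\epsilon$ and $\epsilon_l$ for $l\in T\setminus\{i,j\}$. Put
$$\kappa=\chi\prod_{l\in S\setminus\{i,j\}}\epsilon_l,\qquad v=\tfrac12(e_{p_i}+\beta e_{p_j}).$$
Given $p,\chi,\beta$, start from the zero matrix and make three moves.

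1. Set each row $l\in T\setminus\{i,j\}$ to $\epsilon_ls^le_{p_l}$.
2. Set rows $i$ and $j$ simultaneously to $\epsilon s^iv$ and $\epsilon\kappa\beta s^jv$.
3. Independently in each of these two rows, replace $v$ by $e_{p_i}$ or $\beta e_{p_j}$, with equal probability.

Moves 1 and 3 consist of mean-zero changes of single rows. Move 2 adds $\epsilon$ times a matrix of rank at most one. So the outcome is a laminate.

Condition on $p,\chi$ and the $\epsilon_l$, and average over $\epsilon,\beta$. The four choices in move 3 give the following laws of rows $(i,j)$, also when $p_i=p_j$.

| Row $i$, divided by $s^i$ | Row $j$, divided by $s^j$ | Law of the two rows |
|---|---|---|
| $\epsilon e_{p_i}$ | $\epsilon\kappa\beta e_{p_i}$ | $\mu_{ip_i}\otimes\mu_{jp_i}$ |
| $\epsilon e_{p_i}$ | $\epsilon\kappa e_{p_j}$ | $\mu_{ip_i}\otimes\mu_{jp_j}+\kappa\,\xi_{ip_i}\otimes\xi_{jp_j}$ |
| $\epsilon\beta e_{p_j}$ | $\epsilon\kappa\beta e_{p_i}$ | $\mu_{ip_j}\otimes\mu_{jp_i}+\kappa\,\xi_{ip_j}\otimes\xi_{jp_i}$ |
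| $\epsilon\beta e_{p_j}$ | $\epsilon\kappa e_{p_j}$ | $\mu_{ip_j}\otimes\mu_{jp_j}$ |

Now average over the remaining variables. The terms without $\kappa$ do not depend on $b$, and they define $\Gamma_{T,ij}$. Since $\mathbb E[\epsilon_l\delta_{\epsilon_ls^le_p}]=\xi_{lp}$, the terms with $\kappa$ give
$$\tfrac14\Xi_{T,S}(b)+\tfrac14\Xi_{T,S}(t_{ij}b)=\tfrac12\Xi_{T,S}(b).$$
This proves the claim.

**Step 4: cancellation.** For every $T$, every $S\subseteq T$ and every pair $i<j$ in $S$, take mass $2\pi_T$ from the atom of $\tilde\nu_A$ at zero. Replace it by $2\pi_T$ times the laminate (6) with $b=b_S^{ij}$. By (2), the total mass required is at most
$$\sum_{m\ge2}q^m\,m(m-1)2^{m-2}=\frac{2q^2}{(1-2q)^3}\le\frac{72}{125}<\frac79\le\pi_\emptyset .$$
Enough mass is available, so the result $\nu_A$ is a laminate with barycenter $A$. By (3) and (4), with $\mathrm{Alt}\,a_\emptyset=1$,
$$\nu_A=\sum_T\pi_T\sum_{S\subseteq T}\Xi_{T,S}(\mathrm{Alt}\,a_S)+\sum_{T,S,i<j}2\pi_T(\Gamma_{T,ij}-\delta_0).$$
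The second sum and the terms with $S=\emptyset$ do not depend on $A$. By (5), this is (1), with
$$\sigma_{IJ}=\sum_{T\supseteq I}\pi_T\,\Xi_{T,I}(g_{IJ}).$$
The constant term $\nu_0$ is the value at $A=0$, so it is a probability measure. Finally, (2) gives, for $|I|=r$,
$$\sum_B|\sigma_{IJ}(B)|\le n^{-r}\sum_{m\ge0}\frac{d^m}{m!}(r+m)!\,\theta^{r+m}=\frac{r!\,(\theta/n)^r}{(1-q)^{r+1}}\le\frac97\,r!\Big(\frac{12}{7L}\Big)^r\le r!\Big(\frac3L\Big)^r.\qquad\blacksquare$$

### Proof of Lemma 2

Piecewise affine maps below are continuous and have finitely many pieces.

**Step 1: one cell.** Let $\nu$ be a laminate with barycenter $A$, supported in $\{\|B\|<L\}$. For any $\eta>0$, we construct a piecewise affine $\psi:[0,1]^n\to\mathbb R^d$ that vanishes on the boundary and satisfies $\|A+D\psi\|<L$. At a uniform point, the law of $A+D\psi$ will be within $\eta$ of $\nu$ in total variation.

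Induct on the number of splittings, starting from $\psi=0$. Consider a splitting of $w\delta_B$ with $B'-B''=ab^\top$. By induction, we can select finitely many convex polytopes with disjoint interiors on which $A+D\psi=B$, with total volume arbitrarily close to $w$. On each such polytope $C$, add
$$a\,\min\{\varepsilon\,s(b\cdot x/\varepsilon),\ \alpha\operatorname{dist}(x,\partial C)\}.$$
Here $s\ge0$ is the 1-periodic function with $s(0)=0$, slope $1-t$ on $(0,t)$ and slope $-t$ on $(t,1)$.

The added map is piecewise affine and vanishes on $\partial C$. The new Jacobian is $B'$, or $B''$, or within $\alpha|a|$ of $B$. Choose $\alpha>0$ with $\|B\|+\alpha|a|<L$. As $\varepsilon\to0$, the volume fractions of $B'$ and $B''$ in $C$ tend to $t$ and $1-t$. This completes the induction.

**Step 2: interpolation.** Take a cubic grid of mesh $1/k$. Divide each cube into the $n!$ simplices given by ordering the coordinates. Translate the grid so that all simplex boundaries are null for the input marginals; almost every translation works, by Fubini's theorem.

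Let $\Phi_k$ be the piecewise affine interpolant of $\Phi$ on a grid box containing $\mathcal X$ in its interior. On a simplex $K$, the entries of its Jacobian $A_K$ are difference quotients of $\Phi$ along coordinate edges. Hence $A_K\in[-1,1]^{d\times n}$. Also $\Phi_k\to\Phi$ uniformly on $\mathcal X$, and $D\Phi_k(x)\to D\Phi(x)$ at every differentiability point $x\in\mathcal X$ that avoids all simplex boundaries.

**Step 3: random phases.** For each $K$, let $\psi_K$ be the map of Step 1 for $\nu_{A_K}$ and $\eta=1/k$. Take a cubic lattice of mesh $\delta$ with a uniform random shift, independently for each $K$. On every lattice cube $x_0+[0,\delta]^n$ contained in $K$, add $\delta\psi_K((x-x_0)/\delta)$ to $\Phi_k$.

Choose $\delta$ so small that the added term has norm at most $1/k$, and that the points within $\sqrt n\,\delta$ of a simplex boundary have probability at most $1/k$ in each domain. Extend the result to $\mathbb R^n$ by first projecting onto the box, and call it $\Psi_k$.

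This map is piecewise affine and $L$-Lipschitz, and it is a ReLU network by (F2). By Fubini's theorem, it is almost surely a feature map.

Let $\varphi$ be bounded and continuous. As a function of the shifts,
$$F_k=\mathbb E_{\mathcal P}\,\varphi(U_\Phi,D\Psi_k(X))$$
is a sum of independent terms indexed by $K$. Its variance is at most $\|\varphi\|_\infty^2\max_K\mathcal P(X\in K)$. This tends to zero because the input marginal is atomless.

A point farther than $\sqrt n\,\delta$ from the simplex boundaries has a uniform position in its lattice cube, and that cube lies in the same simplex. So the mean of $F_k$ is within $O(\|\varphi\|_\infty/k)$ of
$$\mathbb E_{\mathcal P}\int\varphi(U_\Phi,B)\,\nu_{D\Phi_k(X)}(dB).$$
By dominated convergence, this tends to the same expression with $D\Phi$ in place of $D\Phi_k$. Thus $F_k$ converges in probability to the required limit. The same holds for $\mathcal Q$.

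A diagonal argument over a countable convergence-determining family of functions $\varphi$ selects deterministic shifts along a subsequence. Uniform convergence lets us replace $U_\Phi$ by $U_{\Psi_k}$ in $F_k$. $\blacksquare$

### Proof of Theorem 1

(i) Apply Lemma 2 to the measures (1). All laws involved are supported in one compact set, so $\mathcal E(\Psi_k)$ converges to the Wasserstein distance between the two limit laws.

Let $\varphi$ be 1-Lipschitz for $c+\omega$. Since $c+\omega\le2$, we may subtract a constant and assume $|\varphi|\le1$. By (1), the difference of its integrals under the limit laws is
$$\sum_B\nu_0(B)\,(\mathbb E_{\mathcal P}-\mathbb E_{\mathcal Q})\,\varphi(U_\Phi,B)+\sum_{I,J}\sum_B\sigma_{IJ}(B)\,(\mathbb E_{\mathcal P}-\mathbb E_{\mathcal Q})\big[\varphi(U_\Phi,B)\det D\Phi_{IJ}\big].$$
Each $\varphi(\cdot,B)$ and its negative are admissible in Definition 2. The expression is therefore at most $\Delta_0+\sum_{I,J}\Delta_{IJ}\sum_B|\sigma_{IJ}(B)|$. The bound in Lemma 1 finishes the proof.

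(ii) Let $\Psi_k$ be as in Definition 1. Then $\mathcal E(\Psi_k)\ge\Delta_0(\Psi_k)\to\Delta_0(\Phi)$.

For $\|B\|,\|B'\|\le L$, Hadamard's inequality and row-by-row replacement give
$$|\det B_{IJ}|\le L^r,\qquad|\det B_{IJ}-\det B'_{IJ}|\le rL^{r-1}\|B-B'\|\le2rL^r\omega(B,B').$$
For $h$ as in Definition 2, the function $h(u)\det B_{IJ}$ is therefore $2rL^r$-Lipschitz for $c+\omega$ on these matrices. Hence
$$2rL^r\,\mathcal E(\Psi_k)\ge(\mathbb E_{\mathcal P}-\mathbb E_{\mathcal Q})\big[h(U_{\Psi_k})\det(D\Psi_k)_{IJ}\big].$$
Replacing $U_{\Psi_k}$ by $U_\Phi$ changes the right side by $o(1)$. In each domain, apply (F1) with $g(x)$ equal to the input density times $\mathbb E[h(U_\Phi)\mid X=x]$. The right side then converges to its value at $\Phi$. Take the supremum over $h$. $\blacksquare$

### Proof of Corollary 1

Given the sequence, the Arzelà–Ascoli theorem yields a subsequential Lipschitz limit $\Phi$ with risk $R$ and zero leakage at some budget. By Theorem 1(ii), it is minor-matched.

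Conversely, let $\Phi$ be minor-matched and $\lambda$-Lipschitz, with $\lambda\ge1$. Apply Theorem 1(i) to $\Phi/\lambda$, which is also minor-matched. Multiply the resulting maps by $\lambda$, and use $\mathcal E(\lambda\Psi)\le\lambda\mathcal E(\Psi)$. $\blacksquare$

### Proof of Theorem 2

Since $\Lambda_L$ is nonincreasing in $L$, we may take $L=nd/2$.

Let $M(A)\in\mathbb R^N$, with $N=\binom{n+d}{d}$, list the constant 1 and all minors of $A$. These polynomials are linearly independent, because no two share a monomial. Choose matrices $A_1,A_2,\dots$ of rank $d$, dense in $\{\|A\|\le1\}$, such that $M(A_1),\dots,M(A_N)$ is a basis. Write
$$M(A)=\sum_{l=1}^N\gamma_l(A)M(A_l).$$
Each $\gamma_l$ is a linear function of $M(A)$, and $\sum_l\gamma_l=1$.

**Step 1: a trace obstruction.** Consider the following conditions on probability measures $\rho_1,\dots,\rho_N$ on $\{\|B\|\le L\}$:
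$$\int M\,d\rho_l=M(A_l)\quad(l\le N),\qquad\qquad\sum_l\gamma_l(A_y)\,\rho_l\ge0\quad(y>N).\tag{7}$$
Suppose they all hold. Let $w_l$ be the density of $\rho_l$ with respect to $\rho=\sum_l\rho_l$. Since the $A_y$ are countable and dense, for $\rho$-almost every $B$ we have
$$\sum_l\gamma_l(A)w_l(B)\ge0\quad\text{for all }\|A\|\le1 .$$
Take $A=-B/L$ and integrate over $B$. The first condition in (7) gives
$$0\le\sum_l\int\gamma_l(-B/L)\,d\rho_l(B)=\sum_l\gamma_l(-A_l/L).$$
The last sum is the trace of the linear map sending $M(A)$ to $M(-A/L)$. This map multiplies minors of order $r$ by $(-1/L)^r$. Its trace is therefore
$$\sum_{r=0}^d(-1)^rc_r,\qquad c_r=\binom nr\binom dr\Big(\frac2{nd}\Big)^r.$$
Here $c_0=1$, $c_1=2$, $c_2<1$ and $c_{r+1}\le2c_r/(r+1)^2$. So the trace is at most $1-2+c_2<0$, a contradiction.

The conditions in (7) are weakly closed, and the space of tuples $(\rho_l)$ is compact. Hence there is $N'>N$ such that (7) is already inconsistent with $y$ restricted to $N<y\le N'$.

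**Step 2: the domains.** Choose balls of a small radius $\varepsilon$ inside $\mathcal X$, with centers $x_1,\dots,x_{N'}$ at mutual distance at least $4\varepsilon$. On ball $m$, set $\Phi(x)=A_m(x-x_m)$. This is 1-Lipschitz on the union of the balls, and Kirszbraun's theorem extends it to $\mathbb R^n$.

Let $\zeta$ be uniform on a small centered ball of $\mathbb R^d$. Let $R_m$ be the law of $x_m+A_m^\dagger\zeta+\zeta'$. Here $A_m^\dagger$ is the pseudoinverse, and $\zeta'$ is independent and uniform on a small centered ball of $\ker A_m$. For small enough radii, $R_m$ has a density supported inside ball $m$. Under every $R_m$, the feature $\Phi(X)$ has the law of $\zeta$.

In both domains, let $Y$ be uniform on $\{N+1,\dots,N'\}$. Given $Y=y$, let the input laws be
$$\mathcal P_y=\frac{R_y+\sum_l\gamma_l(A_y)^-R_l}{C_y},\qquad\mathcal Q_y=\frac{\sum_l\gamma_l(A_y)^+R_l}{C_y},$$
where $C_y=\sum_l\gamma_l(A_y)^+=1+\sum_l\gamma_l(A_y)^-$.

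Given $y$, the feature is independent of the mixture component, and $D\Phi=A_m$ on component $m$. The identity $M(A_y)=\sum_l\gamma_l(A_y)M(A_l)$ shows that $\Phi$ is minor-matched.

**Step 3: positive leakage.** Suppose $\Lambda_L(\Phi)=0$. Choose $L$-Lipschitz maps $\Psi_k\to\Phi$ with $\mathcal E(\Psi_k)\to0$. Along a subsequence, the law of $D\Psi_k$ under $R_m$ converges to some $\rho_m$ for every $m\le N'$.

By (F1), $\int M\,d\rho_m=M(A_m)$. The limit laws of $(Y,D\Psi_k)$ agree in the two domains. Conditioning on $Y=y$ gives
$$\sum_{l\le N}\gamma_l(A_y)\rho_l=\rho_y\ge0\qquad(N<y\le N').$$
This contradicts the choice of $N'$. $\blacksquare$

### Proof of Theorem 3

A function of the form $\phi(u)+\langle H,B\rangle$ is 1-Lipschitz for the Euclidean cost exactly when $\operatorname{Lip}(\phi)^2+\|H\|_F^2\le1$. Call this class $\mathcal C$. By duality and the Cauchy–Schwarz inequality, the claimed limit equals
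$$v=\sup_{\varphi\in\mathcal C}\,(\mathbb E_{\mathcal P}-\mathbb E_{\mathcal Q})\,\varphi(U_\Phi,D\Phi).$$
By (F1), the value of each $\varphi\in\mathcal C$ converges along any sequence in Definition 1. Hence $\Lambda^{\rm euc}_L\ge v$ for all $L$.

For the converse, let $G$ be a standard Gaussian matrix independent of $(X,Y)$, and let $s>0$. Quantizing $sG$ symmetrically gives a finitely valued matrix $V$ with independent mean-zero entries and $\mathbb E\|V-sG\|_F\le1/s$. The law of $A+V$ is a laminate, so Lemma 2 applies to it for large $L$. By monotonicity in $L$, the triangle inequality and duality,
$$\lim_{L\to\infty}\Lambda_L^{\rm euc}\le\frac2s+(\mathbb E_{\mathcal P}-\mathbb E_{\mathcal Q})\,\bar\varphi_s(U_\Phi,D\Phi),\qquad\bar\varphi_s(u,A)=\mathbb E\,\varphi_s(u,A+sG),\tag{8}$$
for some 1-Lipschitz $\varphi_s$ on the whole Euclidean space. Normalize it so that $\bar\varphi_s(0,0)=0$.

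The function $\bar\varphi_s$ is 1-Lipschitz. Its gradient
$$\nabla_A\bar\varphi_s(u,A)=s^{-1}\,\mathbb E[G\,\varphi_s(u,A+sG)]$$
is $(\sqrt{nd}/s)$-Lipschitz jointly in $(u,A)$. Along a subsequence $s\to\infty$, the functions $\bar\varphi_s$ therefore converge locally uniformly, and their $A$-gradients converge locally uniformly to a constant matrix. The limit belongs to $\mathcal C$.

Since $(U_\Phi,D\Phi)$ is bounded, (8) gives $\lim_L\Lambda_L^{\rm euc}\le v$. $\blacksquare$
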